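# Minimax data segmentation in high-dimensional regression driven by heavy-tailed linear processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiple change point detection in high-dimensional linear regression when the regressors and errors form a linear process. The filter decays like $\ell^{-\varsigma}$ with $\varsigma>1$, and the innovations have only $\nu\ge4$ moments. We assume a well-conditioned design, regression vectors of bounded norm and $s$-sparse changes. For changes of size $\delta\le1/2$ and spacing $\Delta$, we show that the minimax separation rate is
$$\delta^2\Delta\asymp s\log(p\vee n)+n^{4/\nu}\Delta^{1-4\varsigma},$$
provided that $n^{c}\le p\lesssim n^{\nu(\varsigma-1/4)-1}$ and $s\le p^{1/2-c}$ for some $c>0$. The joint cost of heavy tails and dependence is thus additive, and involves neither the dimension nor the sparsity. Given the tail and decay parameters, the rate is attained in polynomial time. For sub-Weibull innovations whose $r$th moment norms grow like $r^\gamma$, the Gaussian rate $s\log(p\vee n)$ is attained in any dimension and in nearly linear time if $\gamma<\varsigma$, and it is in general unattainable if $\gamma>\varsigma$.

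## 1 Introduction

Long records of many predictors rarely obey a single regression relationship. A standard response is to cut the record into periods over which the relationship is stable. We observe $(Y_t,\mathbf x_t)$, $t=1,\dots,n$, with $\mathbf x_t=(X_{1t},\dots,X_{pt})^\top$ and
$$Y_t=\mathbf x_t^\top\boldsymbol\beta_j+\varepsilon_t\quad\text{for }\theta_j<t\le\theta_{j+1},\quad j=0,\dots,q,\tag{1}$$
where $0=\theta_0<\dots<\theta_{q+1}=n$. The aim is to recover $q$ and the change points $\theta_j$. The size and the spacing of the $j$th change are
$$\delta_j=|\boldsymbol\beta_j-\boldsymbol\beta_{j-1}|_2>0,\qquad\Delta_j=\min(\theta_j-\theta_{j-1},\theta_{j+1}-\theta_j).$$

Write $L=\log(p\vee n)$. For independent Gaussian data and sparsity $s$, the benchmark condition for consistency is $\delta_j^2\Delta_j\gtrsim sL$ (Rinaldo et al., 2021; Wang et al., 2021). Cho and Owens (2024) attain it for Gaussian linear processes with algebraically decaying filters, allowing changes at multiple scales. With sub-Weibull innovations of index $\gamma$, their condition becomes $\delta_j^2\Delta_j\gtrsim(sL)^{4\gamma+3}$. The guarantees of Xu et al. (2024) and Cho, Kley and Li (2025) also deteriorate for dependent non-Gaussian data, and require moments of all orders. Cho and Li (2026) allow polynomial tails, for independent data with at most one change.

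This leaves open how much of the loss is caused by the data and how much by the methods. We answer the question for linear processes, with a well-conditioned design and bounded $|\boldsymbol\beta_j|_2$.

(i) **The minimax rate.** With $\nu\ge4$ moments and decay exponent $\varsigma>1$, heavy tails and dependence add $n^{4/\nu}\Delta^{1-4\varsigma}$ to the Gaussian rate. The upper and lower bounds agree up to constants in the ranges of $p$ and $s$ given in the abstract (Corollary 7).

(ii) **A polynomial-time multiscale method.** Our procedure needs the tail and decay parameters, but not $s$. Its multiscale version does not need the spacings either, and pays a logarithmic factor in the additional term (Theorems 2 and 3).

(iii) **The Gaussian rate in any dimension.** A second procedure runs in time $O(np\log n)$. It attains the rate $sL$ under four moments if the segments are at least a small power of $n$ long, and under sub-Weibull tails whenever $\gamma<\varsigma$. This replaces $(sL)^{4\gamma+3}$ by $sL$ for all the values of $\gamma$ and $\varsigma$ considered by Cho and Owens (Theorem 4 and Corollary 5).

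The additional term has a simple origin. The largest innovation in a given direction has size $b=n^{1/\nu}$. After $\Delta$ steps it can still contribute $b\Delta^{-\varsigma}$ to both a regressor and the error, which shifts their local covariance by $b^2\Delta^{-2\varsigma}$.

The difficulty is that among $p$ regressors there are much larger innovations. We show that, up to a sub-Gaussian error, these can only *increase* local sums of squares. We then build a detector in which every local sum of squares involving the regressors has a negative sign.

Section 2 presents the method for one bandwidth and Section 3 its multiscale extension. Section 4 gives the lower bounds. Appendix A compares the results with earlier work, and Appendix B contains the proofs.

**Notation.** We write $\|X\|_r=(\mathsf E|X|^r)^{1/r}$, $|\cdot|_r$ for vector norms, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Intervals are sets of integers, and $\operatorname{av}_T$ is the average over $t\in T$. Throughout, $n\ge16$, $L\le n$, and $\alpha\in[1/n,1/2]$ is the permitted error probability.

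## 2 Single-bandwidth methodology

### 2.1 PARSEG

Within a segment, the parallelogram law gives
$$\mathsf E(Y_t+\mathbf v^\top\mathbf x_t)^2+\mathsf E(Y_t-\mathbf v^\top\mathbf x_t)^2=2\,\mathsf EY_t^2+2\mathbf v^\top\boldsymbol\Sigma\mathbf v,$$
where $\boldsymbol\Sigma=\mathsf{Cov}(\mathbf x_t)$. If the two terms on the left are evaluated on opposite sides of a change point, a suitable $\mathbf v$ makes their sum too small. The method, which we call PARSEG, searches for such a deficit. Its inputs are a bandwidth $G\ge L$ that is a power of two, a tolerance $\tau\in[\sqrt{L/G},1]$ and a constant $D$.

#### 2.1.1 Stage 1: A trimmed moving window detector

Let $k'$ be the largest power of two not exceeding $L$. We estimate $\boldsymbol\Sigma$ once from the whole sample: $\widehat\Sigma_{ii'}$ is the median of the averages of $X_{it}X_{i't}$ over $k'$ consecutive blocks of length $\lfloor n/k'\rfloor$.

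Define the cells $I_m=(mG,(m+1)G]$ and the windows $W_m=I_{m-1}\cup I_m\cup I_{m+1}\subset(0,n]$. Let $k$ be the largest power of two not exceeding $\frac12\log_2n$. Cut each cell $I$ into $k$ equal blocks, and let $\mathcal T(I)$ be the family of unions of $k/2$ of these blocks. Set
$$R_I=\min_{T\in\mathcal T(I)}\operatorname{av}_TY_t^2 .$$

For the window $W_m$, write $I=I_{m-1}$ and $I'=I_{m+1}$. For $T\in\mathcal T(I)$ and $T'\in\mathcal T(I')$, the estimated deficit is
$$\Phi(\mathbf v)=R_I+R_{I'}+2\mathbf v^\top\widehat{\boldsymbol\Sigma}\mathbf v-\operatorname{av}_T(Y_t+\mathbf v^\top\mathbf x_t)^2-\operatorname{av}_{T'}(Y_t-\mathbf v^\top\mathbf x_t)^2.\tag{2}$$
We search over the set
$$\mathcal K=\Big\{\mathbf v:\ |\mathbf v|_2\le1,\ \sum_iw_i|v_i|\le\kappa\Big\},\qquad\kappa=\tau\sqrt{G/L}\ge1.$$
The weights penalise regressors whose local variance is inflated:
$$w_i=1+\tau^{-1}\big(\operatorname{av}_TX_{it}^2+\operatorname{av}_{T'}X_{it}^2-2\widehat\Sigma_{ii}\big)_+ .$$

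The function $\Phi$ need not be concave, but it turns out to be nearly so. Starting from $\mathbf v^0=\mathbf 0$, we perform $G$ Frank–Wolfe steps,
$$\mathbf y^r\in\arg\max_{\mathbf y\in\mathcal K}\nabla\Phi(\mathbf v^r)^\top\mathbf y,\qquad\mathbf v^{r+1}=\mathbf v^r+\frac2{r+2}(\mathbf y^r-\mathbf v^r).\tag{3}$$
The window is *flagged* if $\Phi(\mathbf v^G)>D\tau$ for some pair $(T,T')$. There are at most $4^k\le n$ pairs, and each step of (3) is a weighted soft-thresholding problem. The running time is therefore polynomial in $n$ and $p$.

#### 2.1.2 Stage 2: Selection of windows

We go through the flagged windows from left to right, and keep each one that is disjoint from those already kept. The number of kept windows is $\widehat q$. A kept window $W_m$ contributes the estimator $mG$, and the ordered estimators are $\widehat\theta_1<\dots<\widehat\theta_{\widehat q}$.

### 2.2 Consistency of PARSEG

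Fix a constant $K\ge1$.

**Assumption 1.** For i.i.d. centred vectors $\boldsymbol\xi_t$ of any finite dimension,
$$\mathbf Z_t=(\mathbf x_t^\top,\varepsilon_t)^\top=\sum_{\ell\ge0}\mathbf D_\ell\boldsymbol\xi_{t-\ell}.$$
For some $\varsigma>1$ and all $m\ge0$,
$$\sum_{\ell\ge m}\|\mathbf D_\ell\|^2\le K^2(1+m)^{1-2\varsigma}.$$
Moreover, $\mathsf E(\mathbf x_t\varepsilon_t)=\mathbf 0$, and the eigenvalues of $\boldsymbol\Sigma$ are at least $1/K$.

**Assumption 2.** One of the following holds for all unit vectors $\mathbf a$.

(a) $\|\mathbf a^\top\boldsymbol\xi_0\|_\nu\le K$, where $\nu\ge4$ is fixed. We then set $\mathsf b(N)=N^{1/\nu}$.

(b) $\|\mathbf a^\top\boldsymbol\xi_0\|_r\le Kr^\gamma$ for all $r\ge1$, where $\gamma\ge1$ is fixed and $\gamma\ne\varsigma$. We then set $\mathsf b(N)=(\log N)^\gamma$.

Lighter tails are covered by (b) with $\gamma=1$. The coordinates of $\boldsymbol\xi_t$ may be dependent, and no mixing condition is imposed.

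**Assumption 3.** For all $j$, we have $|\boldsymbol\beta_j|_2\le K$ and $|\boldsymbol\beta_j-\boldsymbol\beta_{j-1}|_1\le\sqrt s\,\delta_j$, where $s\ge1$ is an integer.

The second inequality holds when the change has at most $s$ non-zero entries. The $\boldsymbol\beta_j$ themselves may be dense.

**Assumption 4.** $\mathsf b(np/\alpha)^4\le KLn^{4\varsigma-1}$.

In case (a), this holds if $p\le\alpha n^{\nu(\varsigma-1/4)-1}$. For example, $p$ may be of order $n^6$ when $\nu=4$ and $\varsigma=2$. The assumption is used only to estimate $\boldsymbol\Sigma$, and can be dropped if $\boldsymbol\Sigma$ is known.

Unless stated otherwise, constants depend only on $K$, $\varsigma$, and $\nu$ or $\gamma$. The following inequality is the basis of the method. It has the Gaussian form, although its proof uses only four moments.

**Proposition 1.** Suppose that Assumptions 1 and 2 hold. Let $T$ be a union of at most $k$ intervals, with $m$ elements in total. For every unit vector $\mathbf a$ and every $z\ge k$,
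$$\mathsf P\Big(\operatorname{av}_T(\mathbf a^\top\mathbf Z_t)^2<\mathsf E(\mathbf a^\top\mathbf Z_0)^2-C\sqrt{z/m}\Big)\le e^{-z}.$$

**Theorem 2.** Suppose that Assumptions 1–4 hold. Put $b=\mathsf b(n/\alpha)$, and suppose that
$$\tau=\sqrt{L/G}+b^2G^{-2\varsigma}\le1.\tag{4}$$
For every sufficiently large constant $D$, there is a constant $C_1=C_1(D)$ with the following property. If for all $j$,
$$5G\le\Delta_j\quad\text{and}\quad\delta_j^2G\ge C_1\big(sL+b^4G^{1-4\varsigma}\big),\tag{5}$$
then with probability at least $1-\alpha$, PARSEG gives $\widehat q=q$ and $\max_j|\widehat\theta_j-\theta_j|\le2G$.

## 3 Multiscale methodology

### 3.1 PARSEG.MS: Multiscale extension of PARSEG

Put $b=\mathsf b(n\log_2(n)/\alpha)$. We run Stage 1 for every power of two $G\le n/3$ whose tolerance (4) is at most one. In Stage 2, we process all flagged windows in order of increasing bandwidth. This is the bottom-up merging of Messer et al. (2014), which also underlies the anchor estimators of Cho and Owens (2024).

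### 3.2 Consistency of PARSEG.MS

**Theorem 3.** Suppose that Assumptions 1–4 hold. For every sufficiently large constant $D$, there are constants $C_1,C_2$, depending also on $D$, with the following property. If
$$\delta_j^2\Delta_j\ge C_1\big(sL+b^4\Delta_j^{1-4\varsigma}\big)\quad\text{for all }j,$$
then with probability at least $1-\alpha$, PARSEG.MS gives $\widehat q=q$ and
$$|\widehat\theta_j-\theta_j|\le C_2\bigg\{\frac{sL}{\delta_j^2}+\Big(\frac{b^2}{\delta_j}\Big)^{1/(2\varsigma)}\bigg\}\quad\text{for all }j.$$

### 3.3 A faster detector for unrestricted dimension

The following replacement for Stage 1 needs no estimate of $\boldsymbol\Sigma$. With $b$ as in Section 3.1, use every power of two $G\le n/3$ for which
$$\tau'=\sqrt{L/G}+bG^{-\varsigma}\le1.$$
Cut each cell into $k'$ equal blocks $B$, and for each regressor compute
$$m_{iB}=\operatorname{av}_BX_{it}Y_t,\qquad r_{iB}=D\tau'\big\{1+(\operatorname{av}_BX_{it}^2)^{1/2}\big\}.$$
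The cell gives the interval
$$\big[\operatorname{med}_B(m_{iB}-r_{iB}),\ \operatorname{med}_B(m_{iB}+r_{iB})\big].$$
Flag $W_m$ if, for some $i$, the intervals from $I_{m-1}$ and $I_{m+1}$ are disjoint. Then select windows as in Section 3.1. We call this procedure MEDSEG. Its running time is $O(np\log n)$.

**Theorem 4.** Suppose that Assumptions 1–3 hold. For every sufficiently large constant $D$, there are constants $C_1,C_2$, depending also on $D$, with the following property. If
$$\delta_j^2\Delta_j\ge C_1s\big(L+b^2\Delta_j^{1-2\varsigma}\big)\quad\text{for all }j,$$
then with probability at least $1-\alpha$, MEDSEG gives $\widehat q=q$ and
$$|\widehat\theta_j-\theta_j|\le C_2\bigg\{\frac{sL}{\delta_j^2}+\Big(\frac{\sqrt s\,b}{\delta_j}\Big)^{1/\varsigma}\bigg\}\quad\text{for all }j.$$

Here $p$ enters only through its logarithm, even with four moments. The condition reduces to the Gaussian one when $\Delta_j\ge b^{2/(2\varsigma-1)}$.

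**Corollary 5.** Suppose that Assumptions 1, 2(b) and 3 hold with $\gamma<\varsigma$, and run MEDSEG with $\alpha=1/n$. There are constants $C_1,C_2$ such that, if $\min_j\delta_j^2\Delta_j\ge C_1sL$, then
$$\mathsf P\Big(\widehat q=q\ \text{ and }\ \max_j\delta_j^2|\widehat\theta_j-\theta_j|\le C_2sL\Big)\ge1-1/n.$$

Condition 1 of Cho and Owens (2024) has $\gamma\le2<\varsigma$ and gives $\|\mathbf D_\ell\|\lesssim(1+\ell)^{-\varsigma}$. Suppose that the coordinates of the innovations are independent, which also justifies the use of Burkholder's inequality in their proof. Their coordinatewise moment bound then implies Assumption 2(b) with index $\gamma\vee1$ (Kuchibhotla and Chakrabortty, 2022, Theorem 3.1). Under Assumption 3, Corollary 5 therefore covers all of these processes.

## 4 Minimax optimality

Let $\mathcal P(\delta,\Delta)$ contain the laws of (1) that satisfy Assumptions 1–3, with $\delta_j\ge\delta$ and $\Delta_j\ge\Delta$ for all $j$. Define
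$$\mathcal R(\delta,\Delta)=\inf_{\widehat q}\ \sup_{\mathsf P\in\mathcal P(\delta,\Delta)}\mathsf P(\widehat q\ne q),$$
where the infimum is over all estimators.

**Theorem 6.** Let $K$ exceed a constant depending only on $\nu$ or $\gamma$. Let $\Delta\le n/4$ be a positive integer and $\delta\le1/2$. There is a constant $c>0$ such that $\mathcal R(\delta,\Delta)\ge10^{-4}$ in each of the following cases.

(i) $\delta^2\Delta\le c\,\mathsf b(n)^4\Delta^{1-4\varsigma}$.

(ii) $p\ge100s^2$ and $\delta^2\Delta\le\frac18s\log(p/s^2)$.

Part (ii) is the usual Gaussian obstruction. Part (i) is the new one, and it holds already for $p=1$.

**Corollary 7.** Fix $c_0>0$ and $\alpha<10^{-4}$. In the setting of Theorem 6, suppose that Assumption 4 holds, that $p\ge n^{c_0}$ and $s\le p^{1/2-c_0}$, and that $n$ is large enough. Put
$$\mathsf S=s\log(p\vee n)+\mathsf b(n)^4\Delta^{1-4\varsigma}.$$
There are constants $c,C$, depending also on $c_0$ and $\alpha$, such that
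$$\mathcal R(\delta,\Delta)\le\alpha\ \text{ if }\ \delta^2\Delta\ge C\mathsf S,\qquad\mathcal R(\delta,\Delta)\ge10^{-4}\ \text{ if }\ \delta^2\Delta\le c\,\mathsf S.$$
The upper bound is attained by PARSEG.

This follows from Theorem 6, and from Theorem 2 with $G$ the largest power of two not exceeding $\Delta/5$.

Theorem 6 also shows that Corollary 5 fails for $\gamma>\varsigma$. Take $s=1$, $p=n$, $\delta=1/2$ and $\Delta=\lceil(\log n)^a\rceil$ with $1<a<\gamma/\varsigma$. Then $\delta^2\Delta/(sL)\to\infty$, but no estimator of $q$ is uniformly consistent.

## 5 Conclusions

In the range of Corollary 7, heavy tails and serial dependence cost a single additive term, set by the echo of the largest innovation in one direction. The larger innovations that occur among many regressors cost nothing further, because they push sums of squares only upwards.

The results have several limits.

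- We require bounded $|\boldsymbol\beta_j|_2$. Cho and Owens bound only the differences, but need each $\boldsymbol\beta_j$ to be sparse.
- The tuning uses the constants in the assumptions, and PARSEG is not designed for practical speed.
- We do not claim that the localisation rates are optimal, or that Theorem 4 is sharp when Assumption 4 fails.
- The proof of Theorem 6(i) uses of order $n/\Delta$ change points, and innovations that are not normalised to have identity covariance. A smaller additional term may be possible in narrower classes.

## References

Cho, H., Kley, T. and Li, H. (2025). Detection and inference of changes in high-dimensional linear regression with non-sparse structures. arXiv:2402.06915.

Cho, H. and Li, H. (2026). Tail-robust change point detection and estimation in high-dimensional regression. arXiv:2612.22385.

Cho, H. and Owens, D. (2024). High-dimensional data segmentation in regression settings permitting temporal dependence and non-Gaussianity. *Electron. J. Stat.* 18. arXiv:2209.08892.

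Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* 3.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4.

Jaggi, M. (2013). Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*.

Kuchibhotla, A. K. and Chakrabortty, A. (2022). Moving beyond sub-Gaussianity in high-dimensional statistics. *Inf. Inference* 11.

Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.* 40.

Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.* 19.

Messer, M., Kirchner, M., Schiemann, J., Roeper, J., Neininger, R. and Schneider, G. (2014). A multiple filter test for the detection of rate changes in renewal processes with varying variance. *Ann. Appl. Stat.* 8.

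Nagaev, S. V. (1979). Large deviations of sums of independent random variables. *Ann. Probab.* 7.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.

Rinaldo, A., Wang, D., Wen, Q., Willett, R. and Yu, Y. (2021). Localizing changes in high-dimensional regression models. *AISTATS*.

Simchowitz, M., Mania, H., Tu, S., Jordan, M. I. and Recht, B. (2018). Learning without mixing. *COLT*.

Wang, D., Zhao, Z., Lin, K. Z. and Willett, R. (2021). Statistically and computationally efficient change point localization in regression settings. *J. Mach. Learn. Res.* 22.

Xu, H., Wang, D., Zhao, Z. and Yu, Y. (2024). Change-point inference in high-dimensional regression models under temporal dependence. *Ann. Statist.* 52.

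## Appendix A. Comparison with the existing methods

| Source | Tails | Dependence | Separation rate |
|---|---|---|---|
| Cho and Owens (2024) | sub-Weibull, $\gamma\le2$ | linear, $\varsigma>2$ | $(sL)^{4\gamma+3}$ |
| Xu et al. (2024) | sub-Weibull | possibly non-linear, (stretched) exponential decay | $(sL)^a$ with $a>1$ |
| Cho, Kley and Li (2025) | sub-Weibull | serial dependence allowed | $sL^a$ with $a>1$ |
| Corollary 5 | sub-Weibull, $\gamma<\varsigma$ | linear, $\varsigma>1$ | $sL$ |
| Theorem 2, under Assumption 4 | $\nu\ge4$ moments | linear, $\varsigma>1$ | $sL+n^{4/\nu}\Delta^{1-4\varsigma}$ |

Cho and Li (2026) recover the sparse Gaussian benchmark with four moments of the design, and also treat fewer moments, for independent observations and one change. Xu et al. (2024) obtain finer localisation than ours under a stronger signal condition.

Several ingredients come from earlier work.

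- Looking for changes through $\boldsymbol\Sigma\boldsymbol\beta_j$ is the covariance scanning principle of Cho, Kley and Li (2025). MEDSEG is a self-normalised median-of-means version of it; see Lugosi and Mendelson (2019) for median-of-means methods.
- For independent data, Oliveira (2016) showed that four moments give sub-Gaussian lower tails for sample covariances. Step 2 in Appendix B.3 adapts his transfer principle, which rests on Maurey's sampling argument.
- Conditioning on the past, block by block, to bound a sample covariance from below appears in Simchowitz et al. (2018). They lose a constant factor, whereas our detector needs the additive error of Proposition 1.
- Optimising an almost convex quadratic over an $\ell_1$-ball follows Loh and Wainwright (2012). The analysis of (3) follows Jaggi (2013).

## Appendix B. Proofs

The constants $c,C$ may change from line to line. We use three published inequalities.

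**(F1)** (Freedman, 1975.) If martingale differences satisfy $X_i\le M$, and their conditional variances sum to at most $V$, then $\mathsf P(\sum_iX_i>\sqrt{2Vz}+Mz)\le e^{-z}$.

**(F2)** (Pinelis, 1994.) If $\boldsymbol\eta_i$ are independent centred Euclidean vectors with $|\boldsymbol\eta_i|_2\le M$ and $\sum_i\mathsf E|\boldsymbol\eta_i|_2^2\le V$, then $\mathsf P(|\sum_i\boldsymbol\eta_i|_2>\sqrt{2Vz}+Mz)\le2e^{-z}$.

**(F3)** (Nagaev, 1979.) For independent centred $X_i$ and $\nu>2$,
$$\mathsf P\Big(\sum_iX_i>x\Big)\le C_\nu x^{-\nu}\sum_i\mathsf E|X_i|^\nu+\exp\Big(-c_\nu x^2\Big/\sum_i\mathsf EX_i^2\Big).$$

We also use a counting bound, obtained by a union bound over subsets.

**(F4)** If each of $k$ adapted events has conditional probability at most $\pi$ given the past, then at least $ak$ of them occur with probability at most $2^k\pi^{ak}$.

### B.1 Supporting lemmas

Write $d_\ell=\|\mathbf D_\ell\|$, with $d_\ell=0$ for $\ell<0$. The Cauchy–Schwarz inequality on dyadic ranges of lags gives $\sum_\ell d_\ell\le C$.

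A *projection* is a process $U_t=\mathbf M\mathbf Z_t$, where $\mathbf M$ is deterministic and $\|\mathbf M\|_F\le C$. We write $\langle U,V\rangle_B=\sum_{t\in B}U_t^\top V_t$ and $|U|_B^2=\langle U,U\rangle_B$. On an interval $B$ we decompose
$$U=U^{\rm new}+U^{\rm old},$$
where $U^{\rm new}$ collects the terms in $\boldsymbol\xi_u$ with $u\in B$. The new part is independent of the innovations before $B$, and the old part is determined by them.

**Lemma B.1.** Let $U,V$ be projections of equal dimension, and let $B$ have length $h$. Then:

(i) $\mathsf E|U^{\rm old}|_B^2\le C$. The same holds if only some of the lags are retained.

(ii) $|\mathsf E\langle U^{\rm new},V^{\rm new}\rangle_B-h\,\mathsf E(U_0^\top V_0)|\le C$ and $\mathsf{Var}\langle U^{\rm new},V^{\rm new}\rangle_B\le Ch$.

(iii) $\|\langle U^{\rm new},f\rangle_B\|_4\le C|f|_B$ for every deterministic $f$.

*Proof.* (i) The expectation is at most $C\sum_{m\ge1}\sum_{\ell\ge m}d_\ell^2$, which is bounded because $\varsigma>1$.

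(ii) The old and new parts are independent and centred, so the bound on the mean follows from (i). For the variance, note that $\||U_t^{\rm new}|_2\|_4\le C\sum_\ell d_\ell\le C$. Replacing $\boldsymbol\xi_u$ by an independent copy changes $U_t^{\rm new}$ by at most $Cd_{t-u}$ in $L^4$, and likewise for $V$. It therefore changes the inner product by at most $C$ in $L^2$. The Efron–Stein inequality over the $h$ innovations gives the claim.

(iii) The inner product is a sum of independent centred variables $\chi_u$, $u\in B$, with $\|\chi_u\|_4\le C\sum_t|f_t|_2d_{t-u}$. Its fourth moment is at most $3(\sum_u\|\chi_u\|_4^2)^2$. By Young's convolution inequality, this is at most $C|f|_B^4$. ∎

In Lemmas B.2 and B.4, an interval $I$ of length $G=kh$ is cut into $k$ blocks of length $h$, where $k$ is any power of two. We fix $\varrho\in(0,1/2]$ with $\lambda:=\log(1/\varrho)\le C_0k$. Constants may depend on $C_0$.

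**Lemma B.2.** With probability at least $1-\varrho$, at least $19k/20$ blocks satisfy $|U^{\rm new}|_B^2\le Ch$ and
$$\big|\langle U,V\rangle_B-h\,\mathsf E(U_0^\top V_0)-\langle U^{\rm old},V^{\rm old}\rangle_B\big|\le C\big(\sqrt h+|U^{\rm old}|_B+|V^{\rm old}|_B\big).$$

*Proof.* Expand the inner product, and apply Lemma B.1 and Markov's inequality conditionally on the past. The conditional failure probability of a block becomes arbitrarily small as $C$ grows. Now use (F4) and $\lambda\le C_0k$. ∎

**Lemma B.3.** Let $\boldsymbol\eta_u$ be at most $2J$ independent centred Euclidean vectors, with norms $N_u$. Suppose that $\|N_u\|_\nu\le C$ in case (a), or that $\|N_u\|_r\le Cr^\gamma$ for all $r\ge2$ in case (b). For $z\ge1$, with probability at least $1-e^{-z}$,
$$\Big|\sum_u\boldsymbol\eta_u\Big|_2\le C\big(\sqrt{Jz}+\phi(J,z)\big),\qquad\phi(J,z)=\begin{cases}(Je^z)^{1/\nu}&\text{in case (a)},\\z^\gamma&\text{in case (b)}.\end{cases}$$

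*Proof.* Put $y=\sqrt{J/z}$ and $S=\sum_uN_u\mathbb I\{N_u>y\}$. Then $\mathsf ES\le CJ/y=C\sqrt{Jz}$. The sum of the vectors $\boldsymbol\eta_u\mathbb I\{N_u\le y\}$ has mean of norm at most $\mathsf ES$. By (F2), this sum has norm at most $C\sqrt{Jz}$, except with probability $e^{-z}/2$.

It remains to bound $S$ with the same exceptional probability. In case (a), apply (F3) to $S-\mathsf ES$. In case (b), we have $\mathsf E\exp(2cN_u^{1/\gamma})\le C$ and $\mathsf P(N_u>y)\le Cy^{-4}$. By Cauchy–Schwarz,
$$\mathsf E\exp\big(cN_u^{1/\gamma}\mathbb I\{N_u>y\}\big)\le1+Cz/J.$$
Markov's inequality gives $\sum_uN_u^{1/\gamma}\mathbb I\{N_u>y\}\le Cz$ with the required probability. Since $\gamma\ge1$, the left side is at least $S^{1/\gamma}$. ∎

The next lemma controls the echo of past innovations. Its amplitude is evaluated at the lag $G$, although the blocks are much shorter.

**Lemma B.4.** Suppose that $A:=\mathsf b(G/\varrho)G^{-\varsigma}\le C_0$. With probability at least $1-\varrho$, at least $19k/20$ blocks satisfy $|U^{\rm old}|_B^2\le C(1+hA^2)$.

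*Proof.* *Lags up to $h$.* Their contribution to $U^{\rm old}$ on $B$ depends only on the $h$ innovations preceding $B$. These contributions are independent across blocks. By Lemma B.1(i) and (F4), their norms are at most $C$ on all but $k/80$ blocks, except with probability $\varrho/2$.

The rest of $U^{\rm old}$ is $\sum_JU^J$, where $J$ ranges over $h,2h,4h,\dots$ and
$$U_t^J=\sum_{J<\ell\le2J}\mathbf M\mathbf D_\ell\boldsymbol\xi_{t-\ell}.$$
On an interval $S$ of length at most $J$, the vector $(U_t^J)_{t\in S}$ is a sum of at most $2J$ independent vectors, one for each innovation. By Minkowski's inequality and Assumption 1, these satisfy the hypotheses of Lemma B.3 after division by $J^{1/2-\varsigma}$. Hence, except with probability $e^{-z}$,
$$|U^J|_S\le C\sqrt J\,a(J,z),\qquad a(J,z)=J^{1/2-\varsigma}\sqrt z+J^{-\varsigma}\phi(J,z).\tag{6}$$

*Scales $J>G$.* Apply (6) with $S=I$ and $z=\lambda+\log(4y)$, where $y=J/G$. The exceptional probabilities sum to at most $\varrho/4$.

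The first term of $a$ contributes at most $Cy^{1-\varsigma}\sqrt{z/G}$ to $|U^J|_I/\sqrt G$. The second contributes at most $Cy^{1/2-\varsigma+2/\nu}A$ in case (a), and at most $Cy^{1/2-\varsigma}\log^\gamma(4y)A$ in case (b). Summing over $y=2,4,\dots$, and using $\varsigma>1$, $\nu\ge4$ and $\lambda\le C_0k$, gives
$$\sum_{J>G}|U^J|_I\le C\sqrt G\,(h^{-1/2}+A).\tag{7}$$

*Scales $h\le J\le G$.* Fix $\eta\in(0,1/4]$ with $\eta<\varsigma-1$. In case (b), require also that $\eta\gamma<|\gamma-\varsigma|$. Set
$$\pi_J=c\max\{(h/J)^\eta,(J/G)^\eta\},$$
with $c$ so small that $\sum_J\pi_J\le1/40$. Cut $I$ into $N=G/J$ intervals of length $J$, and put
$$m=\lceil\pi_JN/2\rceil,\qquad z_J=\log(4e/\pi_J^2)+\lambda/m.$$

Call one of these intervals *bad* if (6) fails for it with $z=z_J$. Intervals of the same parity depend on disjoint sets of innovations. The probability that at least $\pi_JN$ intervals are bad is therefore at most
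$$2\binom Nme^{-mz_J}\le2\big(2e\,e^{-z_J}/\pi_J\big)^m\le\pi_J\varrho.$$
Except with probability $\varrho/40$, the bad intervals of all scales together cover at most $k/40$ blocks. On the union $I^*$ of the remaining blocks, $|U^J|_{I^*}\le C\sqrt G\,a(J,z_J)$. We claim that
$$\sum_{h\le J\le G}a(J,z_J)\le C(h^{-1/2}+A).\tag{8}$$

Now write $y=J/h$. From $\lambda/m\le2\lambda J/(\pi_JG)$ and the two lower bounds on $\pi_J$, we get
$$z_J\le Cy^{1+\eta}\quad\text{and}\quad z_J\le C+2\eta\log y+C\lambda(J/G)^{1-\eta}.\tag{9}$$
By the first bound, the terms $J^{1/2-\varsigma}\sqrt{z_J}$ are at most $Ch^{-1/2}y^{1-\varsigma+\eta/2}$, and they sum to at most $Ch^{-1/2}$. For the terms $J^{-\varsigma}\phi(J,z_J)$ there are three cases.

- *Case (b) with $\gamma<\varsigma$.* They are at most $Ch^{-\varsigma}y^{(1+\eta)\gamma-\varsigma}$, and they sum to at most $Ch^{-1/2}$.

- *Case (b) with $\gamma>\varsigma$.* By the second bound in (9), they are at most
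$$CJ^{-\varsigma}\log^\gamma(2y)+CA(J/G)^{(1-\eta)\gamma-\varsigma}.$$
They sum to at most $C(h^{-1/2}+A)$.

- *Case (a).* The condition $A\le C_0$ gives $\lambda\le C\{1+\log J+\log(G/J)\}$. So there is a constant $c_1>0$ such that the last term in (9) is at most $C+\frac12\log J$ whenever $J<c_1G$. For these scales $Je^{z_J}\le CJ^2$, so the terms are at most $CJ^{1/2-\varsigma}$ and sum to at most $Ch^{-1/2}$. Only boundedly many scales have $J\ge c_1G$. For them $e^{z_J}\le C/\varrho$, and each term is at most $CA$.

This proves (8). Together with (7), it gives $|\sum_JU^J|_{I^*}^2\le Ck(1+hA^2)$. Hence all but $k/80$ blocks in $I^*$ satisfy $|\sum_JU^J|_B^2\le C(1+hA^2)$. In total we have excluded at most $k/80+k/40+k/80=k/20$ blocks. ∎

Suppose that a block satisfies the conclusion of Lemma B.2, and that of Lemma B.4 for both $U$ and $V$. Using $x\le1+x^2$ for the linear terms, we obtain
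$$\big|\operatorname{av}_BU_t^\top V_t-\mathsf E(U_0^\top V_0)\big|\le C(h^{-1/2}+A^2).\tag{10}$$
When $U=V$, this holds on at least $9k/10$ blocks, with probability at least $1-2\varrho$.

### B.2 Proof of Proposition 1

Put $U_t=\mathbf a^\top\mathbf Z_t$. Since $\mathsf EU_0^2\le C$, the claim is trivial if $z>m$. Otherwise let $h=\lceil\sqrt{m/z}\rceil$. Cut $T$ into at most $m/h+k\le2\sqrt{mz}$ intervals $B$, each of length at most $h$.

On $B$, let $f$ be the unit vector in the direction of $U^{\rm old}$, or zero if $U^{\rm old}=0$. Projecting orthogonally to $f$ removes the old part, whatever its size:
$$|U|_B^2\ge Q_B:=|U^{\rm new}|_B^2-\langle U^{\rm new},f\rangle_B^2\ge0.$$

Condition on the innovations before $B$. By Lemma B.1(ii) and (iii), the conditional mean $\mu_B$ of $Q_B$ satisfies
$$|B|\,\mathsf EU_0^2-C\le\mu_B\le Ch,$$
and the conditional variance of $Q_B$ is at most $C|B|$.

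The variables $\mu_B-Q_B$ are thus martingale differences bounded above by $Ch$. By (F1), with probability at least $1-e^{-z}$,
$$\sum_BQ_B\ge m\,\mathsf EU_0^2-C\sqrt{mz}-Chz.$$
Finally, $hz\le2\sqrt{mz}$. ∎

### B.3 Proof of Theorems 2 and 3

We treat both theorems together. Let $H=1$ for Theorem 2 and $H=\log_2n$ for Theorem 3. There are at most $H$ bandwidths, and $b=\mathsf b(nH/\alpha)$.

Each change point has a bandwidth $G_{(j)}$ that satisfies (5) with a constant as large as we wish. For Theorem 3, take the smallest power of two exceeding a large constant multiple of
$$sL/\delta_j^2+(b^2/\delta_j)^{1/(2\varsigma)}.$$
It is at most $\Delta_j/5$ when $C_1$ is large, and its tolerance is at most one because $\delta_j\le2K$. It suffices to show that $\widehat q=q$ and $|\widehat\theta_j-\theta_j|\le2G_{(j)}$.

At bandwidth $G_{(j)}$, consider the window whose middle cell contains $\theta_j$. Its outer cells lie in the two adjacent segments, and we call them the *flanks* of $\theta_j$. With $\kappa$ evaluated at this bandwidth, define
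$$\mathbf u_j=\min(1,\kappa/\sqrt s)\,(\boldsymbol\beta_j-\boldsymbol\beta_{j-1})/\delta_j.$$
Then $|\mathbf u_j|_2\le1$ and $|\mathbf u_j|_1\le\kappa$.

For a set $T$ inside a segment, define the excess quadratic form
$$F_T(\mathbf v,a)=\operatorname{av}_T(\mathbf v^\top\mathbf x_t+aY_t)^2-\mathsf E(\mathbf v^\top\mathbf x_t+aY_t)^2,$$
and write $F_{T,i}=\operatorname{av}_TX_{it}^2-\Sigma_{ii}$.

**Step 1: Three events.**

*(E1) The design covariance.* Consider the $k'$ blocks used for $\widehat{\boldsymbol\Sigma}$. Apply Lemma B.4 to each regressor with $\varrho=\alpha/(5p)$, and Lemma B.2 to each pair with $\varrho=\alpha/(5p^2)$. Assumption 4 gives $A^2\le C\sqrt{L/n}$. By (10), except with probability $2\alpha/5$, all entries of $\mathbf E=\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma$ are at most $C\sqrt{L/n}$ in absolute value.

Since $\tau\le1$, we have $G\ge b^{1/\varsigma}$. Also $1\le b\le C\sqrt{nL}$, because $\alpha\ge1/n$ and $\nu\ge4$. Hence
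$$G\tau\le\sqrt{LG}+b^{1/\varsigma}\le C\sqrt{nL}.$$
It follows that $\kappa^2\sqrt{L/n}\le C\tau$, and therefore
$$|\mathbf v^\top\mathbf E\mathbf v|\le C\tau\quad\text{whenever }|\mathbf v|_1\le2\kappa.\tag{11}$$

*(E2) Lower bounds in all lattice directions.* For every bandwidth, every cell $I$ inside a segment, every $T\in\mathcal T(I)$, every $a\in\{0,1\}$ and every $\mathbf v\in\kappa^{-1}\mathbb Z^p$,
$$F_T(\mathbf v,a)\ge-C(a+|\mathbf v|_2^2)\sqrt{(1+\kappa|\mathbf v|_1)L/G}.\tag{12}$$
Indeed, at most $(2p)^r$ lattice vectors have $\kappa|\mathbf v|_1=r$, and the other indices take at most $2n^{3/2}$ values. Apply Proposition 1 with $z=10(1+r)L$, using $|\boldsymbol\beta_j|_2\le K$. The total exceptional probability is at most $\alpha/5$.

*(E3) Upper bounds in a few fixed directions.* Apply (10) with $U=V$ and $\varrho=\alpha G/(50nH)$, so that its right side is at most $C\tau$. We use the following projections:

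- $Y_t$, on every cell inside a segment;
- $\mathbf u_j^\top\mathbf x_t$ and $(\sqrt{|u_{ji}|/\kappa}\,X_{it})_{i\le p}$, on the two flanks of $\theta_j$.

A cell is a flank of at most two change points, so there are at most $5n/G$ applications for each bandwidth. The total exceptional probability is at most $\alpha/5$.

It follows that $R_I\le\mathsf EY_t^2+C\tau$ for every cell inside a segment. On a flank, at least $7k/10$ blocks are good for all three projections. Some $T\in\mathcal T(I)$ therefore satisfies
$$F_T(\mathbf 0,1)\le C\tau,\qquad F_T(\mathbf u_j,0)\le C\tau,\qquad\sum_i|u_{ji}|F_{T,i}\le C\kappa\tau.\tag{13}$$

The three events hold together with probability at least $1-\alpha$. The rest of the argument is deterministic on them.

**Step 2: From the lattice to $\mathcal K$.** Suppose that each of $I$ and $I'$ lies inside a segment. We claim that
$$F_T(\mathbf v,a)\ge-C\tau\quad\text{for all }\mathbf v\in\mathcal K,\ a\in\{0,1\},\tag{14}$$
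and likewise for $T'$.

By (12) and homogeneity, $F_{T,i}\ge-C\tau$ and $F_{T',i}\ge-C\tau$. Together with (11) and the definition of $w_i$, this gives
$$F_{T,i}\le C\tau w_i\quad\text{and}\quad w_i\le C+\tau^{-1}(F_{T,i}+F_{T',i}).\tag{15}$$

Round the coordinates of $\mathbf v$ independently, and without bias, to the neighbouring points of $\kappa^{-1}\mathbb Z$. Call the result $\mathbf V$, and write $\mathsf E^*$ for expectation over the rounding. Then
$$\mathsf E^*|\mathbf V|_1=|\mathbf v|_1\le\kappa,\qquad\mathsf{Var}^*(V_i)\le|v_i|/\kappa.$$
The variables $(V_i-v_i)^2$ are independent and bounded by one, and their means sum to at most one. Hence $\mathsf E^*|\mathbf V|_2^4\le C$. Now
$$F_T(\mathbf v,a)=\mathsf E^*F_T(\mathbf V,a)-\sum_i\mathsf{Var}^*(V_i)F_{T,i}.$$
By (12) and Cauchy–Schwarz, the first term is at least $-C\sqrt{(1+\kappa^2)L/G}\ge-C\tau$. By (15), the sum is at most $C\tau\kappa^{-1}\sum_iw_i|v_i|\le C\tau$. This proves (14).

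**Step 3: No false alarms.** Let $\boldsymbol\beta,\boldsymbol\beta'$ be the regression vectors on $I,I'$, and let $\sigma^2,\sigma'^2$ be the variances of the response there. Expanding (2) gives
$$\begin{aligned}\Phi(\mathbf v)={}&2\mathbf v^\top\boldsymbol\Sigma(\boldsymbol\beta'-\boldsymbol\beta)-F_T(\mathbf v,1)-F_{T'}(-\mathbf v,1)\\&+(R_I-\sigma^2)+(R_{I'}-\sigma'^2)+2\mathbf v^\top\mathbf E\mathbf v.\end{aligned}\tag{16}$$
For $\mathbf v\in\mathcal K$, the second line is at most $C\tau$ in absolute value, by (E1)–(E3).

If the whole window lies inside a segment, then $\boldsymbol\beta'=\boldsymbol\beta$, and (14) gives $\Phi\le C\tau$ on $\mathcal K$. For $D$ large enough, such a window is not flagged.

**Step 4: The deficit at a change point.** Let $I,I'$ be the flanks of $\theta_j$, and choose $T,T'$ satisfying (13). By (15), $\sum_iw_i|u_{ji}|\le C_*\kappa$ for a constant $C_*\ge1$. Thus $\mathbf v_*=\mathbf u_j/C_*$ belongs to $\mathcal K$.

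The parallelogram law, (13) and (14) give
$$F_T(\mathbf v_*,1)=2F_T(\mathbf v_*,0)+2F_T(\mathbf 0,1)-F_T(-\mathbf v_*,1)\le C\tau.$$
The same bound holds for $F_{T'}(-\mathbf v_*,1)$. By (16) and the eigenvalue bound on $\boldsymbol\Sigma$,
$$\Phi(\mathbf v_*)\ge c\,\delta_j\min(1,\kappa/\sqrt s)-C\tau.\tag{17}$$

**Step 5: The iteration finds the deficit.** We have
$$\Phi(\mathbf v+\mathbf d)=\Phi(\mathbf v)+\nabla\Phi(\mathbf v)^\top\mathbf d-\mathcal Q(\mathbf d),$$
where
$$\mathcal Q(\mathbf d)=F_T(\mathbf d,0)+F_{T'}(\mathbf d,0)-2\mathbf d^\top\mathbf E\mathbf d.$$
For $\mathbf d\in2\mathcal K$, there is a constant $C'$ such that
$$-C'\tau\le\mathcal Q(\mathbf d)\le C'\kappa^2.$$
The lower bound follows from (11) and (14). For the upper bound, (15) gives $\operatorname{av}_TX_{it}^2\le Cw_i^2$. Hence $\operatorname{av}_T(\mathbf d^\top\mathbf x_t)^2\le C(\sum_iw_i|d_i|)^2\le C\kappa^2$, and similarly for $T'$.

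Put $e_r=\Phi(\mathbf v_*)-\Phi(\mathbf v^r)-C'\tau$. By the choice of $\mathbf y^r$,
$$\nabla\Phi(\mathbf v^r)^\top(\mathbf y^r-\mathbf v^r)\ge\nabla\Phi(\mathbf v^r)^\top(\mathbf v_*-\mathbf v^r)\ge e_r.$$
Therefore
$$e_{r+1}\le\frac r{r+2}\,e_r+\frac{4C'\kappa^2}{(r+2)^2},$$
and induction gives $e_r\le4C'\kappa^2/(r+2)$ for $r\ge1$. Since $\kappa^2/G=\tau^2/L\le\tau$, the bound (17) also holds for $\Phi(\mathbf v^G)$, with a larger $C$.

Finally,
$$\frac{\delta_j\min(1,\kappa/\sqrt s)}\tau=\min\Big(\frac{\delta_j}\tau,\ \delta_j\sqrt{\frac G{sL}}\Big).$$
By (5), this is as large as we wish when $C_1$ is large. So the window is flagged.

**Step 6: Selection.** Say that a window *straddles* $\theta$ if it contains both $\theta$ and $\theta+1$. By Step 3, every flagged window straddles a change point.

The window flagged in Step 5 is either kept, or meets a kept window of no greater length. In both cases, some kept window of bandwidth at most $G_{(j)}$ lies in $(\theta_j-5G_{(j)},\theta_j+5G_{(j)})$. It must straddle $\theta_j$, and it straddles no other change point.

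The kept windows are disjoint, so they are in bijection with the change points. The corresponding estimators satisfy $|\widehat\theta_j-\theta_j|\le2G_{(j)}$. ∎

### B.4 Proof of Theorem 4 and Corollary 5

Let $G_{(j)}$ be the smallest power of two exceeding a large constant multiple of $sL/\delta_j^2+(\sqrt s\,b/\delta_j)^{1/\varsigma}$. As before, $5G_{(j)}\le\Delta_j$ and $\tau'\le1$ at this bandwidth. By Hölder's inequality and Assumption 3, some coordinate $i_j$ satisfies
$$\big|(\boldsymbol\Sigma(\boldsymbol\beta_j-\boldsymbol\beta_{j-1}))_{i_j}\big|\ge\frac{\delta_j}{K\sqrt s}.$$

Put $H=\log_2n$, $h=G/k'$ and $\varrho=\alpha G/(50nH)$. We make three applications of the lemmas:

- Lemma B.4 to $Y_t$, on each cell inside a segment;
- Lemma B.2 to each pair $(X_{it},Y_t)$ on these cells, with exceptional probability $\alpha/(5np)$ for each;
- the bound (10) with $U=V=X_{i_jt}$, on the flanks of $\theta_j$.

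All the conclusions hold together with probability at least $1-\alpha$.

Consider a cell with regression vector $\boldsymbol\beta$, and any $i$. On at least $9k'/10$ blocks, the inequality of Lemma B.2 holds together with
$$|Y^{\rm old}|_B\le C\sqrt h\,\tau',\qquad|X_i^{\rm old}|_B\le|X_i|_B+C\sqrt h.$$
Since $h^{-1/2}\le\tau'$, on these blocks
$$|m_{iB}-(\boldsymbol\Sigma\boldsymbol\beta)_i|\le C\tau'\big\{1+(\operatorname{av}_BX_{it}^2)^{1/2}\big\}\le r_{iB}$$
for $D$ large. The interval from the cell thus contains $(\boldsymbol\Sigma\boldsymbol\beta)_i$, and no window inside a segment is flagged.

On a flank of $\theta_j$ and for $i=i_j$, at least $8k'/10$ blocks also satisfy $r_{iB}\le CD\tau'$. The interval then lies within $2CD\tau'$ of $(\boldsymbol\Sigma\boldsymbol\beta)_i$. By the choice of $G_{(j)}$, we have $\delta_j/(K\sqrt s)>4CD\tau'$. The intervals from the two flanks are therefore disjoint. Step 6 of Appendix B.3 completes the proof of Theorem 4.

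For Corollary 5, we have $b\le CL^\gamma\le CL^\varsigma$. Since $\delta_j\le2K$, the hypothesis gives $\Delta_j\ge L$. It follows that
$$b^2\Delta_j^{1-2\varsigma}\le CL\quad\text{and}\quad(\sqrt s\,b/\delta_j)^{1/\varsigma}\le CsL/\delta_j^2,$$
and Theorem 4 applies. ∎

### B.5 Proof of Theorem 6

**Part (i).** We construct a prior under which one large innovation can imitate a pair of change points exactly. Only the first regressor is involved, and the others are independent standard Gaussian. Put
$$b=\mathsf b(n),\qquad\mathbf B=\begin{pmatrix}1&0\\\delta&1\end{pmatrix},\qquad\mathbf N=2\delta\mathbf I,\qquad\mathbf N'=(1+2\delta)\mathbf B\mathbf B^\top-\mathbf I.$$
Since $\mathbf B\mathbf B^\top\succeq(1-\delta)\mathbf I$ and $\delta\le1/2$, both $\mathbf N$ and $\mathbf N'$ are positive semi-definite. Their traces are at most $5\delta$.

*The regression vectors.* Take $\lfloor n/(4\Delta)\rfloor$ disjoint stretches $(a,a+4\Delta]$ in $(0,n]$. Independently, each stretch carries a *bump* with probability $1/2$. A bump is an interval $(\theta,\theta+\Delta]$, with $\theta$ uniform on $(a+\Delta,a+2\Delta]$. The first regression coefficient is $\delta$ on the bumps and zero elsewhere, and all other coefficients are zero. Every segment has length at least $\Delta$.

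*The filter.* Let $O=0$ with probability $1/2$, and otherwise let $O$ be uniform on $\{1,\dots,2\Delta\}$. Given $O$, draw independent centred Gaussian pairs $(f_\ell,g_\ell)$ for $1\le\ell\le3\Delta$. Their covariance is $\mathbf N'$ if $O\ge1$ and $O<\ell\le O+\Delta$, and it is $\mathbf N$ otherwise.

*The process.* Given the filter, set
$$\binom{X_{1t}}{\varepsilon_t}=\mathbf z_t+\frac1b\sum_{\ell=1}^{3\Delta}\bigg\{\binom{f_\ell}{g_\ell}\zeta_{t-\ell}+\binom{f_\ell}{-g_\ell}\zeta'_{t-\ell}\bigg\}.$$
Here $\mathbf z_t\sim\mathcal N_2(\mathbf 0,\mathbf I)$. The variables $\zeta_t$ and $\zeta_t'$ take each of the values $\pm b$ with probability $1/(2n)$, and are zero otherwise. All these variables are independent.

We check that this law belongs to the class. In case (a), $\|\zeta_t\|_\nu=1$. In case (b), $\|\zeta_t\|_r=(\log n)^\gamma n^{-1/r}\le(\gamma r)^\gamma$. So Assumption 2 holds for large $K$. The two sums make opposite contributions to $\mathsf E(X_{1t}\varepsilon_t)$, which therefore vanishes. Also $\boldsymbol\Sigma\succeq\mathbf I$.

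By Markov's inequality, with prior probability at least $1-10^{-4}$,
$$\sum_{\ell\ge1}\|\mathbf D_\ell\|^2\le3\cdot10^5\,\Delta\delta/b^2.$$
Under hypothesis (i) with $c$ small, the right side is at most $(1+3\Delta)^{1-2\varsigma}$. The law then belongs to $\mathcal P(\delta,\Delta)$.

*Two configurations with the same data.* A *configuration* consists of the bumps, the value of $O$, and the times in $(-3\Delta,n]$ at which $\zeta$ and $\zeta'$ are non-zero. Let $\mathcal C$ be the set of configurations in which:

- $O=0$ and every $\zeta'_t$ vanishes;
- exactly one $\zeta_u$ is non-zero;
- $u$ lies in the first quarter $(a,a+\Delta]$ of a stretch that carries a bump.

The first quarters contain at least $n/8$ time points. Hence
$$\mathsf P(\mathcal C)\ge\frac12\cdot\frac12\cdot\frac n8\cdot\frac1n\Big(1-\frac1n\Big)^{7n/2}\ge\frac{e^{-4}}{32}.$$

For $\omega\in\mathcal C$, let $(\theta,\theta+\Delta]$ be the bump in the stretch containing $u$. Define $\omega'$ by deleting this bump and setting $O=\theta-u$. The map $\omega\mapsto\omega'$ is injective, its image is disjoint from $\mathcal C$, and $\mathsf P(\omega')=\mathsf P(\omega)/2$.

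Given either configuration, each pair $(f_\ell,g_\ell)$ enters the data once. After integrating over the filter, the vectors $(X_{1t},Y_t)$ are therefore independent, centred and Gaussian. In both configurations, their covariance is
$$(1+2\delta)\mathbf B\mathbf B^\top\ \text{ on }(\theta,\theta+\Delta],\qquad(1+2\delta)\mathbf I\ \text{ on the rest of }(u,u+3\Delta].$$
The covariances also agree at all other times.

The data thus have the same law under $\omega$ and $\omega'$, while the values of $q$ differ by two. For any estimator, the two conditional error probabilities sum to at least one. The Bayes error is consequently at least $\mathsf P(\mathcal C)/2>2\cdot10^{-4}$. Subtracting the prior probability of an inadmissible filter proves (i).

**Part (ii).** This is a standard second moment argument (cf. Ingster et al., 2010). Let the $\mathbf Z_t$ be i.i.d. standard Gaussian. Take $s$ disjoint groups of $\lfloor p/s\rfloor$ coordinates. Let $\mathbf w$ have one entry equal to $s^{-1/2}$ in each group, placed uniformly at random, and zeros elsewhere.

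On $(0,\Delta]$, $(\Delta,2\Delta]$ and $(2\Delta,n]$, consider the regression vectors
$$(\delta\mathbf w,\ \delta\mathbf w,\ \mathbf 0)\qquad\text{or}\qquad(\delta\mathbf w,\ -\delta\mathbf w,\ \mathbf 0).$$
Both models lie in the class, with $q=1$ and $q=2$ respectively.

Let $\mathsf Q$ agree with these models after time $2\Delta$. Up to that time, let $Y_t\sim\mathcal N(0,1+\delta^2)$ be independent of $\mathbf x_t$ under $\mathsf Q$. Write $\mathbf w'$ for an independent copy of $\mathbf w$. By Mehler's formula, the $\chi^2$-divergence of either mixture from $\mathsf Q$ satisfies
$$1+\chi^2=\mathsf E\Big(1-\frac{\delta^2\mathbf w^\top\mathbf w'}{1+\delta^2}\Big)^{-2\Delta}\le\mathsf E\exp\big(4\Delta\delta^2\mathbf w^\top\mathbf w'\big).$$
The variable $s\,\mathbf w^\top\mathbf w'$ is binomial, with $s$ trials and success probability at most $2s/p$. Hence
$$1+\chi^2\le\exp\Big(\frac{2s^2}pe^{4\Delta\delta^2/s}\Big)\le e^{2s/\sqrt p}\le e^{1/5}.$$
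Each mixture is therefore within total variation distance $1/4$ of $\mathsf Q$. Any estimator of $q$ errs with probability at least $1/4$ under one of them. ∎
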